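\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage[body={16cm,24cm}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pd}{\mathcal P_2(\R^d)}
\newcommand{\law}{\mathcal L}
\newcommand{\mm}{\mathsf m}
\newcommand{\F}{\mathrm F}
\newcommand{\V}{\mathrm V}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\weakto}{\rightharpoonup}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\d}{\,\mathrm d}
\allowdisplaybreaks

\title[Limits of the Lyapunov method for multiagent control systems]
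{Limits of the Lyapunov method for strong reachability of multiagent control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cavagnari and Quincampoix proved that a Lipschitz multiagent control system can be steered narrowly to a target measure if it has a coercive, narrowly lower semicontinuous Lyapunov function vanishing only at the target. We study how much of this conclusion holds in the metric $W_2$. If the interaction is Lipschitz for $W_p$ with some $p<2$, we prove that the target can be approached in $W_2$ along a sequence of times. For $d\ge2$ this is sharp in two ways. There is an analytic system of non-interacting agents, with such a Lyapunov function, in which no trajectory converges to the target in $W_2$ unless its initial measure is concentrated on a given line. There is also a $W_2$-Lipschitz system, with such a Lyapunov function, in which the reachable set of every measure not concentrated on a given half-line lies at positive $W_2$-distance from the target. In a third example, valid for all $d\ge1$, only the constant trajectory converges to the target in $W_2$.
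\end{abstract}

\maketitle

\section{Introduction}

A large population of indistinguishable controlled agents is commonly described by its distribution $\mu_t$, which evolves in the space $\Pd$ of probability measures with finite second moment. The model has two levels.

\emph{- Microscopic level.} An agent picks its velocity subject to $\dot x(t)\in\F(x(t),\mu_t)$. The set-valued map $\F$ has compact convex values and is Lipschitz, the measure variable being metrized by the Wasserstein distance $W_2$.

\emph{- Macroscopic level.} The distribution is transported by these velocities:
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0,\qquad v_t(x)\in\F(x,\mu_t)\quad\text{for a.e. $t$ and $\mu_t$-a.e. $x$.}
\end{equation}
Background on this model can be found in \cite{AGS,CM,JMQ}.

\medskip

A target $\bar\nu$ is \emph{weakly} (resp.\ \emph{strongly}) \emph{asymptotically reachable} if, from every initial measure, some solution of \eqref{eq:CE} converges to $\bar\nu$ narrowly (resp.\ in $W_2$). Cavagnari and Quincampoix \cite[Theorem 4.7]{CQ} obtain weak reachability from a Lyapunov function $\V$ that vanishes only at $\bar\nu$, is narrowly lower semicontinuous, and tends to infinity with the second moment. We call such a function \emph{narrowly proper}. The same theorem gives strong reachability when $\V$ has $W_2$-compact sublevels or controls a moment of order $2+\eps$. These two conditions, however, are incompatible with the continuity of $\V$ (Remark \ref{rmk:void}). This leaves the question of what a narrowly proper Lyapunov function implies in $W_2$, the metric in which the system is posed.

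Related works put stronger assumptions on the Lyapunov function. Bonnet and Frankowska \cite{BF}, for a different class of inclusions, use compact sublevels and allow the value $+\infty$. Averboukh and Volkov \cite{AV} prove stability of uncontrolled equations assuming a positive lower bound on $W_2$-spheres; see \cite{Vo} for feedback stabilization. In Hilbert spaces, the gap between weak and strong convergence in Lyapunov arguments is classical \cite{Ba,BS}. The present problem is more rigid. Compactness can be lost only through a small mass far away, and we show that coercivity of $\V$ forces distant agents to be able to return exponentially fast (Lemma \ref{lem:far}). One might therefore expect strong reachability to follow. We prove that it does for single-valued $\F$, and that it fails in general.

\medskip

Our main results concern systems with a narrowly proper Lyapunov function. In the three examples the target is $\delta_0$, and the exponential rate of $\V$ can be prescribed.
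\begin{enumerate}
\item If $\F$ is Lipschitz for $W_p$ with some $p\in[1,2)$, then from every initial measure there is a trajectory with $\mu_t\weakto\bar\nu$ and $\liminf_{t\to\infty}W_2(\mu_t,\bar\nu)=0$ (Theorem \ref{thm:pos}).
\item For $d\ge2$, the lower limit cannot be replaced by a limit, even without interaction. For an analytic system with one scalar control, every trajectory satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^TW_2^2(\mu_t,\delta_0)\d t\ \ge\ \frac12\,\mu_0(\R^d\setminus\R e_1)
\]
(Theorem \ref{thm:local}).
\item For every $d\ge1$ there is a $W_2$-Lipschitz system in which no trajectory from any $\mu_0\ne\delta_0$ converges to $\delta_0$ in $W_2$ (Theorem \ref{thm:all}).
\item For $d\ge2$, statement (1) fails at $p=2$. There is a system in which the reachable set of every $\mu_0$ not concentrated on a given half-line lies at positive $W_2$-distance from $\delta_0$ (Theorem \ref{thm:critical}).
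\end{enumerate}
We are not aware of earlier examples separating weak from strong reachability for \eqref{eq:CE} in the presence of such a Lyapunov function. In all three, the bulk of the crowd is brought to the origin by sending ever smaller fractions of the agents ever farther away. The Lyapunov functions are built by patching finite-horizon value functions. This idea comes from the finite-dimensional converse theorems, see Rifford \cite{Ri} and also \cite{KT}. The additional difficulty here is to obtain narrow lower semicontinuity when $\F$ is not narrowly continuous.

\medskip

Section \ref{sec:prel} fixes the setting. Section \ref{sec:pos} proves the positive results and Section \ref{sec:ex} presents the examples. Appendix \ref{app:A} proves two standard properties of trajectories, and Appendix \ref{app:B} constructs the Lyapunov functions.

\section{Preliminaries and settings}\label{sec:prel}

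\subsection{The Wasserstein metrics}
We write $W_p$ for the Wasserstein distance of order $p$, $\mm_p(\nu):=W_p(\nu,\delta_0)$, and $\weakto$ for narrow convergence. Unless stated otherwise, metric notions on $\Pd$ refer to $W_2$. The sets $\{\mm_2\le M\}$ are narrowly compact, and on them narrow convergence is equivalent to convergence in $W_p$ for any $p\in[1,2)$. A narrowly convergent sequence converges in $W_2$ if and only if its second moments are uniformly integrable \cite[Chapters 5 and 7]{AGS}. A function on $\Pd$ is \emph{coercive} if its sublevels are bounded.

The law of a random variable $X$ is $\law(X)$, and $\|X\|:=(\E|X|^2)^{1/2}$. The norm of $L^2_\nu$ is $\|\cdot\|_\nu$. Probability spaces are enlarged whenever we need a coupling or an independent uniform variable. We set $s^\pm:=\max\{\pm s,0\}$ and denote the Hausdorff distance by $d_H$.

\subsection{Trajectories and processes}
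A \emph{field} is a map $\F:\R^d\times\Pd\rightrightarrows\R^d$ with nonempty compact convex values such that, for some $L>0$,
\[
d_H\big(\F(x,\nu),\F(x',\nu')\big)\le L\big(|x-x'|+W_2(\nu,\nu')\big).
\]
This is the standing assumption of \cite{CQ}. A \emph{trajectory} of $\F$ is a locally absolutely continuous curve in $\Pd$ that solves \eqref{eq:CE} in the sense of distributions for some Borel $v$.

A \emph{process} of $\F$ on $[0,T]$ is a random absolutely continuous curve $X$ with $\sup_t|X_t|\in L^2$ such that, almost surely, $\dot X_t\in\F(X_t,\law(X_t))$ for a.e.\ $t$. The laws of a process form a trajectory: take $v_t(x)=\E[\dot X_t\,|\,X_t=x]$ and use convexity. Every trajectory arises in this way, by the superposition principle \cite[Theorem 8.2.1]{AGS}.

Gr\"onwall's lemma gives a constant $C=C(\F,T)$ with the following properties (cf.\ \cite[Lemma A.1]{CQ}). On $[0,T]$, every trajectory $\mu$ and every solution of $\dot\gamma\in\F(\gamma,\nu_t)$ with $\sup_t\mm_2(\nu_t)\le M$ satisfy
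\begin{equation}\label{eq:growth}
\mm_2(\mu_t)\le C\big(1+\mm_2(\mu_0)\big),\qquad |\gamma(t)|+|\dot\gamma(t)|\le C\big(1+M+|\gamma(0)|\big).
\end{equation}

We call a field \emph{closed} if $\nu\mapsto\min_{v\in\F(x,\nu)}\langle \xi,v\rangle$ is narrowly lower semicontinuous for all $x,\xi\in\R^d$. The next lemma is a variant of known Filippov and compactness results \cite{CM,JMQ}. It is proved in Appendix \ref{app:A}.

\begin{lemma}\label{lem:tools}
Let $\F$ be a field and $T>0$.
\begin{enumerate}
\item Let $\tilde X$ be a random absolutely continuous curve on $[0,T]$ with $\sup_t|\tilde X_t|\in L^2$, and let $X_0\in L^2$. There is a process $X$ of $\F$ starting at $X_0$ such that
\[
\sup_{t\le T}\|X_t-\tilde X_t\|\le C(\F,T)\Big(\|X_0-\tilde X_0\|+\int_0^T\big\|\dist\big(\dot{\tilde X}_t,\F(\tilde X_t,\law(\tilde X_t))\big)\big\|\d t\Big).
\]
\item If $\F$ is closed, every sequence of trajectories on $[0,T]$ with bounded initial data has a subsequence converging to a trajectory, uniformly in $W_1$.
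\end{enumerate}
\end{lemma}

In particular, trajectories exist from every initial measure and can be continued for all times.

\subsection{Lyapunov functions}
Let $\V:\Pd\to[0,\infty)$ be Lipschitz on bounded sets and let $\alpha>0$. In \cite{CQ}, $\V$ is a \emph{Lyapunov function for $\F$ with rate $\alpha$} if
\[
\alpha\V(\nu)+\int\min_{v\in\F(x,\nu)}\langle \xi(x),v\rangle\d\nu(x)\le C(\nu)\,\delta
\]
for all $\nu$, all $\delta>0$ and all $\delta$-viscosity subdifferentials $\xi$ of $\V$ at $\nu$ \cite[Definition 3.4]{CQ}, with $C(\cdot)$ bounded on bounded sets. By \cite[Proposition 4.5 and Corollary 4.6]{CQ}, this holds if and only if from every $\mu_0\in\Pd$ there is a trajectory with
\begin{equation}\label{eq:decay}
\V(\mu_t)\le e^{-\alpha t}\,\V(\mu_0)\qquad\text{for all }t\ge0.
\end{equation}
We use the notion only in this second form.

\begin{definition}
A Lyapunov function $\V$ is \emph{narrowly proper at $\bar\nu$} if it is coercive, narrowly lower semicontinuous, and $\V^{-1}(0)=\{\bar\nu\}$.
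\end{definition}

This is condition (1) of \cite[Theorem 4.7]{CQ}. If $\V(\nu_n)\to0$ for such a function, then $(\nu_n)$ is bounded and its only narrow cluster point is $\bar\nu$. Hence
\begin{equation}\label{eq:Vsmall}
\V(\nu_n)\to0\quad\Longrightarrow\quad W_p(\nu_n,\bar\nu)\to0\ \text{ for all }p\in[1,2).
\end{equation}
Thus the trajectories in \eqref{eq:decay} are bounded and converge to $\bar\nu$ in each of these metrics.

\begin{remark}\label{rmk:void}
Conditions (2) and (3) of \cite[Theorem 4.7]{CQ} require that the sublevels of $\V$ be compact, or that $\mm_{2+\eps}$ be bounded on them. The usual proof that $\Pd$ is not locally compact shows that neither can hold. Let $\V$ be continuous with $\V(\bar\nu)=0$, and put $\nu_n:=(1-n^{-2})\bar\nu+n^{-2}\delta_{rne_1}$. Then $\limsup_n W_2(\nu_n,\bar\nu)\le r$, so $\V(\nu_n)\le1$ for small $r>0$ and large $n$. But $\nu_n\weakto\bar\nu$, $\mm_2^2(\nu_n)\to\mm_2^2(\bar\nu)+r^2$ and $\mm_{2+\eps}(\nu_n)\to\infty$.
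\end{remark}

\section{Reachability in $W_2$ through Lyapunov functions}\label{sec:pos}

We first show that coercivity, a property of the crowd, constrains individual agents.

\begin{lemma}[Return of distant agents]\label{lem:far}
Let the field $\F$ have a coercive Lyapunov function. There are $C,\lambda>0$ with the following property. For every continuous curve $(\nu_t)_{t\in[0,\tau]}$ in $\{\mm_2\le M\}$ there is a Borel map $x\mapsto\gamma_x\in\mathrm C([0,\tau];\R^d)$ such that $\gamma_x$ solves $\dot\gamma\in\F(\gamma,\nu_t)$, $\gamma(0)=x$, and
\[
|\gamma_x(t)|\le C\big(e^{-\lambda t}|x|+1+M\big),\qquad t\in[0,\tau].
\]
\end{lemma}

\begin{proof}
Choose $M_0>0$ with $\{\V\le1\}\subset\{\mm_2\le M_0\}$. Then choose $T>0$ such that $e^{-\alpha T}\V\le1$ on $\{\mm_2\le2M_0\}$. For $|x|\ge2M_0$ set
\[
\mu_0:=(1-\theta)\delta_0+\theta\delta_x,\qquad\theta:=4M_0^2/|x|^2.
\]
Since $\mm_2(\mu_0)=2M_0$, the trajectory in \eqref{eq:decay} has $\mm_2(\mu_T)\le M_0$. A process representing it satisfies $\E[|X_T|^2\,|\,X_0=x]\le M_0^2/\theta=|x|^2/4$. So some solution of $\dot\gamma\in\F(\gamma,\mu_t)$ from $x$ has $|\gamma(T)|\le|x|/2$.

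By \eqref{eq:growth}, $\mm_2(\mu_t)$ is bounded on $[0,T]$ independently of $x$. Extend $\nu_t$ as a constant after time $\tau$. Filippov's theorem \cite[Theorem 10.4.1]{AF} gives a solution of $\dot\gamma\in\F(\gamma,\nu_t)$ from $x$ whose distance from the previous one is at most $LTe^{LT}\sup_{t\le T}W_2(\mu_t,\nu_t)$. It satisfies
\[
|\gamma(T)|\le\tfrac12|x|+C(1+M).
\]
For $|x|<2M_0$ every solution satisfies this bound, after enlarging $C$. Iteration gives $|\gamma(jT)|\le2^{-j}|x|+2C(1+M)$, and \eqref{eq:growth} covers the intermediate times. Finally, the solutions from $x$ obeying the stated estimate form a nonempty compact set, with closed graph in $x$. Hence there is a Borel selection.
\end{proof}

We shall use the following continuity property at the target:
\begin{equation}\label{eq:N}
\nu_n\weakto\bar\nu,\quad\sup_n\mm_2(\nu_n)<\infty\quad\Longrightarrow\quad d_H\big(\F(x,\nu_n),\F(x,\bar\nu)\big)\to0\ \text{ for all }x.
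\end{equation}
It holds if $\F$ is Lipschitz for $W_p$ with some $p\in[1,2)$, and in particular if there is no interaction.

\begin{theorem}\label{thm:pos}
Let the field $\F$ have a Lyapunov function that is narrowly proper at $\bar\nu$.
\begin{enumerate}
\item If $\F$ is single-valued, then $\bar\nu$ is strongly asymptotically reachable.
\item If \eqref{eq:N} holds, then from every $\mu_0\in\Pd$ there is a trajectory with
\[
\lim_{t\to\infty}W_1(\mu_t,\bar\nu)=0\qquad\text{and}\qquad\liminf_{t\to\infty}W_2(\mu_t,\bar\nu)=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mu$ be as in \eqref{eq:decay} and $M:=\sup_t\mm_2(\mu_t)<\infty$.

(1) Solutions of $\dot\gamma=\F(\gamma,\mu_t)$ are unique, so Lemma \ref{lem:far} gives $|X_t|\le C(|X_0|+1+M)$ for the process representing $\mu$. The second moments of $(\mu_t)$ are therefore uniformly integrable, and \eqref{eq:Vsmall} improves to convergence in $W_2$.

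(2) Fix $\eps>0$ and choose $\tau$ with $Ce^{-\lambda\tau}M\le\eps/2$, where $C,\lambda$ come from Lemma \ref{lem:far}. We claim that for large $n$ there is a trajectory $\hat\mu$ on $[0,\tau]$ with
\begin{equation}\label{eq:claim}
\hat\mu_0=\mu_n,\qquad\sup_{t\le\tau}W_1(\hat\mu_t,\bar\nu)\le\eps,\qquad W_2(\hat\mu_\tau,\bar\nu)\le\eps.
\end{equation}
Let $X^n$ represent $(\mu_{n+t})_{t\in[0,\tau]}$. Let $\bar X^n$ have law $\bar\nu$ and satisfy
\[
\E|X^n_\tau-\bar X^n|=\eps_n:=W_1(\mu_{n+\tau},\bar\nu)\to0.
\]
Choose $R_n\to\infty$ with $R_n\eps_n\to0$, and set $B_n:=\{|X^n_0|>R_n\}$. Then $\PP(B_n)\to0$. Define $\tilde X^n:=X^n$ off $B_n$ and $\tilde X^n:=\gamma_{X^n_0}$ on $B_n$, using Lemma \ref{lem:far} with $\nu_t=\mu_{n+t}$. The variables $\tilde X^n_t$ are uniformly bounded in $L^2$, so $\sup_t\E|\tilde X^n_t-X^n_t|=O(\PP(B_n)^{1/2})$. Therefore
\begin{equation}\label{eq:W1}
\sup_{t\le\tau}W_1\big(\law(\tilde X^n_t),\bar\nu\big)\to0.
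\end{equation}

Consider $D_n(t,x):=d_H\big(\F(x,\mu_{n+t}),\F(x,\law(\tilde X^n_t))\big)$. These functions are uniformly bounded and $2L$-Lipschitz in $x$. By \eqref{eq:N} and \eqref{eq:W1} they tend to zero pointwise, hence locally uniformly in $x$. Tightness and dominated convergence give $\int_0^\tau\|D_n(t,\tilde X^n_t)\|\d t\to0$. Since $\dot{\tilde X}^n_t\in\F(\tilde X^n_t,\mu_{n+t})$, Lemma \ref{lem:tools}(1) yields processes $\hat X^n$ of $\F$ with
\begin{equation}\label{eq:corr}
\hat X^n_0=X^n_0,\qquad\sup_{t\le\tau}\|\hat X^n_t-\tilde X^n_t\|\to0.
\end{equation}

It remains to estimate the final state. Off $B_n$, \eqref{eq:growth} gives $|X^n_\tau|\le R_n':=C(\F,\tau)(1+M+R_n)$. Thus
\[
\E\big[|\tilde X^n_\tau-\bar X^n|^2\one_{B_n^c}\big]\le2R_n'\eps_n+4\int_{|x|>R_n'}|x|^2\d\bar\nu\to0.
\]
On $B_n$, Lemma \ref{lem:far} gives
\[
\|(\tilde X^n_\tau-\bar X^n)\one_{B_n}\|\le Ce^{-\lambda\tau}M+C(1+M)\PP(B_n)^{1/2}+\|\bar X^n\one_{B_n}\|\le\frac\eps2+o(1).
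\]
Together with \eqref{eq:W1} and \eqref{eq:corr}, this proves \eqref{eq:claim}.

Now follow $\mu$ up to such a time $n\ge1$, then follow $\hat\mu$, and restart from $\hat\mu_\tau$. Use $\eps=1/j$ in the $j$-th round. The endpoints of the rounds converge to $\bar\nu$ in $W_2$, so $\V$ tends to zero along them. By \eqref{eq:decay} and \eqref{eq:Vsmall}, the $W_1$-distance to $\bar\nu$ tends to zero uniformly on the first parts of the rounds. By \eqref{eq:claim}, the same holds on the second parts.
\end{proof}

\section{Counterexamples}\label{sec:ex}

\subsection{A criterion for the existence of a Lyapunov function}
A \emph{gauge} is a Lipschitz, coercive, narrowly lower semicontinuous function $g:\Pd\to[0,\infty)$ with $g^{-1}(0)=\{\delta_0\}$. Given $g$, we say that a field \emph{$(\sigma,\eta,T)$-steers} $\nu$ if it has a trajectory from $\nu$ such that, for some $\tau\in[0,T]$,
\[
\max_{t\le\tau}g(\mu_t)\le\sigma\qquad\text{and}\qquad g(\mu_\tau)\le\eta.
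\]
The following criterion is proved in Appendix \ref{app:B}. The two auxiliary fields allow us to treat fields $\F$ that are not closed.

\begin{proposition}\label{prop:crit}
Let $\F$ be a field with $0\in\F(0,\delta_0)$. Let $g$ be a gauge, let $\OO\subset\Pd$ be open, and let $\beta:(0,\infty)\to(0,\infty)$ satisfy $\beta(0^+)=0$. Suppose that for all $0<\eta<\rho$ there are $T>0$ and closed fields $\F^0,\F^1$ such that:
\begin{enumerate}
\item $\F^0(\cdot,\nu)\subset\F(\cdot,\nu)$ for all $\nu$, and $\F^0$ $(\beta(\rho),\eta,T)$-steers every $\nu\notin\OO$ with $g(\nu)\le\rho$;
\item $\F^1(\cdot,\nu)\subset\F(\cdot,\nu)$ for $\nu\in\OO$, and $\F^1$ $(\beta(\rho),\eta,T)$-steers every $\nu$ with $g(\nu)\le\rho$.
\end{enumerate}
Then, for every $\alpha>0$, $\F$ has a Lyapunov function with rate $\alpha$ that is narrowly proper at $\delta_0$.
\end{proposition}

When $d\ge2$ we write $x=(z,y)\in\R\times\R^{d-1}$, and $X=(Z,Y)$ for random points.

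\subsection{Agents without interaction}
Consider the control system
\begin{equation}\label{eq:ex1}
\dot z=u\sqrt{1+z^2},\quad|u|\le2,\qquad\qquad\dot y=f(x):=\frac{(1-|x|^2)\,|y|^2}{1+|x|^2|y|^2}\,y,
\end{equation}
and let $\F_1(x)$ be its set of velocities. To keep $y$ small, an agent must keep the time average of $z^2$ of order one. When $y$ is small it can do so by rare excursions to $|z|\approx1/|y|$. If the agents make these excursions at different times, the narrow topology barely detects them.

\begin{theorem}\label{thm:local}
Let $d\ge2$. The map $\F_1$ is a field, and for every $\alpha>0$ it has a Lyapunov function with rate $\alpha$ that is narrowly proper at $\delta_0$. Every trajectory of $\F_1$ satisfies
\begin{equation}\label{eq:cesaro}
\liminf_{T\to\infty}\frac1T\int_0^TW_2^2(\mu_t,\delta_0)\d t\ge\frac12\,\mu_0(\{y\ne0\}).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: estimates for one agent.} Put $D:=1+|x|^2|y|^2\ge1+|y|^4$. Then
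\[
f(x)=-y+\frac{1+|y|^2}{D}\,y.
\]
Since $|y||\nabla D|\le4D$, the derivative of the last term is bounded by $(5+7|y|^2)/D$. Hence $\F_1$ is a field. The same formula, together with $s+s^3\le1+s^4$, shows that every solution satisfies
\begin{equation}\label{eq:ybound}
|\dot y|\le|y|,\qquad\tfrac{\mathrm d}{\mathrm dt}|y|\le1-|y|.
\end{equation}
In particular $\{y=0\}$ and $\{y\ne0\}$ are invariant. On the latter set, $\phi:=|y|^{-2}$ solves
\[
\dot\phi=2\,\frac{|x|^2-1}{1+|x|^2/\phi}.
\]
The right-hand side increases with $|x|$. Therefore
\begin{equation}\label{eq:philow}
\dot\phi\ge-2,\qquad\text{and}\qquad\dot\phi\ge\frac32\,\frac{R^2\phi}{R^2+\phi}\quad\text{if }|z|\ge R\ge2.
\end{equation}

\emph{Step 2: the lower bound.} We have $\dot\phi\le4|x|^2-2$. This is clear for $|x|\ge1$. For $s=|x|^2\le1$ it follows from $D\le1+s$ and $(1-s)/(1+s)\ge1-2s$. Since $\phi>0$, every solution with $y(0)\neq0$ satisfies
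\[
\int_0^T|x(t)|^2\d t\ge\frac T2-\frac1{4|y(0)|^2}.
\]
Apply this to a process representing $\mu$. We get
\[
\frac1T\int_0^T\mm_2^2(\mu_t)\d t\ge\int_{\{y\ne0\}}\Big(\frac12-\frac1{4T|y|^2}\Big)^+\d\mu_0,
\]
and \eqref{eq:cesaro} follows by monotone convergence.

\emph{Step 3: a steering strategy.} We apply Proposition \ref{prop:crit} with $\OO=\emptyset$, $\F^0=\F^1=\F_1$ and
\[
g:=\mm_1+(\mm_2-6)^+.
\]
Let $0<\eta<\rho$, and let $X_0$ have law $\nu$ with $g(\nu)\le\rho$. Set
\[
R:=\max\{8,\rho^{-1/2}\},\qquad\ell:=R^2/8,\qquad T:=(n+1)\ell,
\]
where $n\ge1$ will be chosen below. Define a pulse $\psi$ as follows. It rises from $0$ to $R$ as $e^t-1$, equals $R$ for one unit of time, returns to $0$ symmetrically, and vanishes elsewhere. It is supported in $[0,\ell]$, because $2\log(1+R)+1\le\ell$. Moreover $\int\psi\le3R$ and $\int\psi^2\le2R^2$.

Let $\Theta$ be uniform on $[0,\ell]$ and independent of $X_0$. Let $A:=\{|Y_0|\le1/R\}$, so that $\PP(A^c)\le R\rho$. For $t\in[0,T]$ put
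\[
\zeta_t:=\sum_{j=0}^{n-1}\psi(t-\Theta-j\ell)\ \text{ on }A,\qquad\zeta_t:=\min\{t,2,T-t\}\ \text{ on }A^c.
\]
Then $\zeta_0=\zeta_T=0$ and $|\dot\zeta|\le1+\zeta$. Let $Z_t:=\pm(e^{-t}|Z_0|+\zeta_t)$, with the sign of $Z_0$ (and $+$ if $Z_0=0$), and let $Y$ solve $\dot Y=f(Z,Y)$. Since $|\dot Z|\le1+|Z|\le2\sqrt{1+Z^2}$, this defines a process of $\F_1$. Denote its laws by $\mu_t$.

\emph{Step 4: the gauge stays small.} By \eqref{eq:ybound},
\begin{equation}\label{eq:Xbound}
|X_t|\le e^{-t}|X_0|+(1-e^{-t})+\zeta_t.
\end{equation}
On $A$, averaging over $\Theta$ gives $\E[\zeta_t|X_0]\le24/R$ and $\E[\zeta_t^2|X_0]\le16$. Thus $\|\zeta_t\|\le\min\{4,e^t-1\}\le5(1-e^{-t})$, and \eqref{eq:Xbound} yields
\begin{equation}\label{eq:m2}
(\mm_2(\mu_t)-6)^+\le e^{-t}\rho.
\end{equation}

Consider an agent in $A$ with $Y_0\ne0$. It starts with $\phi\ge R^2$. By \eqref{eq:philow}, $\phi$ loses at most $R^2/4$ in any time $\ell$, so $\phi(\Theta)\ge3R^2/4$. If a period $[\Theta+j\ell,\Theta+(j+1)\ell]$ begins with $\phi\ge3R^2/4$, then $\phi\ge R^2/2$ throughout it. By \eqref{eq:philow}, $\phi$ then gains at least $R^2/2$ while $\psi=R$. So each of the $n$ periods increases $\phi$ by at least $R^2/4$. It follows that
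\begin{equation}\label{eq:good}
\sup_{t\le T}|Y_t|\le\frac2R,\qquad|Y_T|\le\frac2{R\sqrt n}\qquad\text{on }A.
\end{equation}
On $A^c$, \eqref{eq:Xbound} gives $|X_t|\le|X_0|+3$. Altogether,
\[
g(\mu_t)\le\beta(\rho):=2\rho+\frac{26}R+3R\rho\qquad\text{on }[0,T],
\]
and $\beta(0^+)=0$ by the choice of $R$.

\emph{Step 5: the final state.} Fix $\eps\in(0,1/2]$. On $A^c$ we have $|Z_t|\ge2$ for $t\in[2,T-2]$. On this interval \eqref{eq:philow} gives $\dot\phi\ge3\eps^2\phi$ whenever $|Y_t|\ge\eps$. Using $|\dot Y|\le|Y|$ on the two remaining intervals, we obtain
\[
|Y_T|\le e^2\eps+e^{4-\eps^2(T-4)}|Y_0|\qquad\text{on }A^c.
\]
Combine this with \eqref{eq:m2}, \eqref{eq:good} and $|Z_T|=e^{-T}|Z_0|$. Taking $\eps$ small and then $n$ large, both depending only on $\rho$ and $\eta$, we get $g(\mu_T)\le\eta$. Proposition \ref{prop:crit} applies.
\end{proof}

\begin{remark}
By Step 2, no solution of \eqref{eq:ex1} with $y(0)\ne0$ converges to the origin. Yet every crowd in $\Pd$ can be steered to $\delta_0$ in $W_p$ for all $p<2$. Since $\F_1$ satisfies \eqref{eq:N}, the lower limit in Theorem \ref{thm:pos}(2) cannot be replaced by a limit, or by a lower limit of time averages of $W_2^2$.
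\end{remark}

\subsection{Failure from every initial measure}
With interaction, the exceptional line disappears and the phenomenon occurs in every dimension. Let
\[
h(x,\nu):=\min\big\{|x|,\ (|x|-1)^++(\mm_2(\nu)-1)^+\big\},\qquad
\F_2(x,\nu):=\Big\{s\frac x{|x|}:\ -h(x,\nu)\le s\le|x|\Big\},
\]
with $\F_2(0,\nu):=\{0\}$. This is a field, because $h$ is Lipschitz and $0\le h\le|x|$.

\begin{theorem}\label{thm:all}
Let $d\ge1$. For every $\alpha>0$, $\F_2$ has a Lyapunov function with rate $\alpha$ that is narrowly proper at $\delta_0$. Every trajectory of $\F_2$ with $\mu_0\ne\delta_0$ and $\mu_t\weakto\delta_0$ satisfies
\[
\limsup_{t\to\infty}W_2(\mu_t,\delta_0)\ge1.
\]
\end{theorem}

\begin{proof}
Every process satisfies $|X_t|\ge e^{-t}|X_0|$, so $\mu_t\ne\delta_0$ for all $t$. If $\mm_2(\mu_t)\le1$ for all $t\ge t_0$, then $\min\{|X_t|,1\}$ is nondecreasing after $t_0$. This excludes $\mu_t\weakto\delta_0$ and proves the second assertion.

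For the first, use Proposition \ref{prop:crit} with $g:=\mm_1+(\mm_2-4)^+$, $\OO:=\{\mm_2>2\}$ and $\beta(\rho):=2\rho$. The field $\F^1:=\{-x\}$ satisfies condition (2). Given $\eta<\rho$, let $R:=16/\eta$. Define $\F^0$ like $\F_2$, with $\mm_2(\nu)$ replaced by the smaller, narrowly continuous quantity $\|\min\{|x|,R\}\|_\nu$. Then $\F^0$ is closed and contained in $\F_2$.

Let $X_0$ have law $\nu\notin\OO$ with $\eta<g(\nu)=\mm_1(\nu)\le\rho$; if $g(\nu)\le\eta$ there is nothing to do. By the Cauchy--Schwarz inequality, $\PP(|X_0|\ge\eta/2)\ge\eta^2/16$. Choose $A\subset\{|X_0|\ge\eta/2\}$ with $\PP(A)=4/R^2$. The agents in $A$ follow $\dot x=x$ as long as $|x|<R$, and rest afterwards. The others rest until time $(\log(2R/\eta))^+$. From then on $\|\min\{|X_t|,R\}\|\ge2$, so they can follow $\dot x=-x$.

Throughout, $|X_t|\le|X_0|+R\one_A$. Hence $\mm_2(\mu_t)\le4$, $g(\mu_t)\le\rho+4/R\le2\rho$, and $\E[|X_t|\one_A]\le8/R=\eta/2$. After a further time $\log(2\rho/\eta)$ we have $g(\mu_t)\le\eta$.
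\end{proof}

\subsection{Failure of approximate reachability}
In the last example, bringing distant agents back displaces the whole crowd. Let
\begin{gather*}
b(\nu):=3\min\big\{\|y\|_\nu,\ (1-\|z^+\|_\nu)^+\big\},\\
\F_3(x,\nu):=\Big[\,3z^--\min\{|y|,z^+\}+b(\nu),\ \ 3+3|z|\,\Big]\times\overline{B(0,|y|+z^+)}.
\end{gather*}
Since $b$ is Lipschitz and $0\le b\le3$, this is a field. An agent can lower a positive $z$ only when $y\ne0$. Unless $\|z^+\|_\nu\ge1$, such agents create a common upward drift $b$.

\begin{theorem}\label{thm:critical}
Let $d\ge2$. For every $\alpha>0$, $\F_3$ has a Lyapunov function with rate $\alpha$ that is narrowly proper at $\delta_0$. If $\mu_0$ is not concentrated on the half-line $\{y=0,\ z\le0\}$, there is $c(\mu_0)>0$ such that every trajectory of $\F_3$ from $\mu_0$ satisfies
\[
W_2(\mu_t,\delta_0)\ge c(\mu_0)\qquad\text{for all }t\ge0.
\]
If $\mu_0$ is concentrated on $\{z\ge0\}$, one can take $c(\mu_0)=\frac1{60}\min\{1,W_2(\mu_0,\delta_0)\}$.
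\end{theorem}

\begin{proof}
\emph{Step 1: the lower bound.} For a process of $\F_3$, consider the locally Lipschitz functions
\[
r(t):=\|Z_t^+\|,\qquad q(t):=\|Y_t\|,\qquad Q(t):=\E Z_t+r(t).
\]
The dynamics gives $Z^-_t\le e^{-3t}Z_0^-$, $\frac{\mathrm d}{\mathrm dt}Z^+\ge-\min\{|Y|,Z^+\}$ and $|\dot Y|\le|Y|+Z^+$. Hence $\dot r\ge-\min\{r,q\}$ and $\dot q\ge-q-r$. With $M:=\E Z_0^-$, it follows that
\begin{equation}\label{eq:rq}
(r+q)(t)\ge e^{-2t}(r+q)(0),\qquad r(t)-e^{-3t}M\le Q(t)\le2\mm_2(\mu_t).
\end{equation}
Also $\dot Q\ge b(\mu_t)-2\min\{r,q\}$, and therefore
\begin{equation}\label{eq:Q}
\dot Q\ge\min\{q,\tfrac12\}\qquad\text{a.e. on }\{r\le\tfrac12\}.
\end{equation}
By assumption $(r+q)(0)>0$. So there is $t_1\ge0$, depending only on $\mu_0$, with
\[
\kappa:=\min\big\{1,\ e^{-2(t_1+1)}(r+q)(0)\big\}\ge4e^{-3t_1}M.
\]
On $[0,t_1+1]$ we have $r+q\ge\kappa$, and thus $\mm_2(\mu_t)\ge\kappa/2$.

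We claim that $Q\ge\kappa/4$ at some time in $[t_1,t_1+1]$. If $r\ge\kappa/2$ somewhere in this interval, the claim follows from \eqref{eq:rq}. Otherwise $r<1/2$ and $q\ge\kappa/2$ on the whole interval, and \eqref{eq:Q} gives $Q(t_1+1)\ge-\kappa/4+\kappa/2$.

For $t\ge t_1$, the inequality $Q<\kappa/4$ implies $r<1/2$ by \eqref{eq:rq}, and so $\dot Q\ge0$. Thus $Q\ge\kappa/4$ on $[t_1+1,\infty)$, and we can take $c(\mu_0)=\kappa/8$. If $Z_0\ge0$, we choose $t_1=0$ and use $(r+q)(0)\ge\mm_2(\mu_0)$ and $8e^2<60$.

\emph{Step 2: steering without drift.} We apply Proposition \ref{prop:crit} with
\[
g(\nu):=\int z^+\d\nu+\|z^-\|_\nu+\|y\|_\nu+(\|z^+\|_\nu-2)^+,\qquad\OO:=\{\|z^+\|_\nu>1\},\qquad\beta(\rho):=9\rho.
\]
Let $\F^1$ be $\F_3$ with $b$ replaced by $0$. It is closed and coincides with $\F_3$ on $\OO$. Fix $0<\eta<\rho$ and put $\eps:=\rho/(2+3\rho)$. For an agent at $(z_0,y_0)$ let $\hat y:=y_0/|y_0|$, or a fixed unit vector if $y_0=0$. Consider the following motion, admissible for $\F^1$:
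\begin{equation}\label{eq:return}
\dot z=3z^--\min\{|y|,z^+\},\qquad\dot y=-y+\eps z^+\hat y.
\end{equation}
Here $z$ keeps its sign, $|z|$ is nonincreasing, and
\[
|y(t)|=e^{-t}|y_0|+\eps\int_0^te^{s-t}z^+(s)\d s.
\]
So $\eps(1-e^{-t})z^+(t)\le|y(t)|\le|y_0|+\eps z_0^+$. The first inequality gives $z^+(t)\le e^{-\eps(t-1)}z_0^+$. Consequently $|x(t)|\le\omega(t)|x_0|$, where $\omega$ depends only on $\eps$ and $\omega(t)\to0$. The second inequality shows that this motion raises $g$ by at most $\eps\|Z_0^+\|$, which is at most $\rho$ if $\|Z_0^+\|\le2+3\rho$. Condition (2) of Proposition \ref{prop:crit} follows.

\emph{Step 3: switching off the drift.} Let $R:=2+3\rho+4/\eta$. Define $\F^0$ by replacing $b$ with
\[
b_R(\nu):=3\min\big\{\|y\|_\nu,\ (1-\|\min\{z^+,R\}\|_\nu)^+\big\}.
\]
This function is Lipschitz and narrowly lower semicontinuous, and $b\le b_R\le3$. So $\F^0$ is a closed field contained in $\F_3$.

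Let $X_0$ have law $\nu\notin\OO$ with $g(\nu)\le\rho$. Then $\PP(|Z_0|\le2\rho)\ge1/2$, and we choose $A\subset\{|Z_0|\le2\rho\}$ with $\PP(A)=R^{-2}$. On the time interval $[0,R]$ all agents follow $\dot y=-y$, so that
\[
b_R(\mu_t)\le a(t):=3\min\{1,e^{-t}\rho\}.
\]
The agents in $A$ follow $\dot z=3+3|z|$ until $z=R$, which happens before time $R$. Afterwards they follow $\dot z=3z^-+a(t)$, as all the other agents do from the start. These motions are admissible for $\F^0$. Along them $Z^-$ and $|Y|$ are nonincreasing, and
\[
Z_t^+\le Z_0^++3\rho+R\one_A.
\]
Hence $\|Z_t^+\|\le2+3\rho$ and $g(\mu_t)\le7\rho+1/R\le8\rho$. At time $R$ we have $R\le Z\le2R$ on $A$.

After time $R$, the agents in $A$ follow $\dot z=0$, $\dot y=-y$. Their presence ensures $b_R(\mu_t)=0$, so this motion is admissible and the other agents can follow \eqref{eq:return}. By Step 2, $g(\mu_t)\le9\rho$. Moreover $\E[Z_t\one_A]\le2/R\le\eta/2$ and $\|Z_t\one_A\|\le2$. All other contributions to $g$ tend to zero, uniformly in $\nu$. This proves condition (1).
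\end{proof}

\begin{remark}
Theorem \ref{thm:critical} shows that for $d\ge2$ assumption \eqref{eq:N} cannot be dropped from Theorem \ref{thm:pos}(2). We do not know whether examples like those of Theorems \ref{thm:local} and \ref{thm:critical} exist for $d=1$.
\end{remark}

\appendix

\section{Estimates on trajectories}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:tools}]
(1) For $v\in\R^d$ and a nonempty compact convex set $K$, let $\Pi(v,K)\in K$ be the Steiner point of $K\cap\overline{B(v,2\dist(v,K))}$. The map $\Pi$ is Lipschitz in $(v,K)$ \cite[Section 9.4]{AF}, and $|\Pi(v,K)-v|\le2\dist(v,K)$. Picard iteration in $L^2(\Omega;\mathrm C([0,T];\R^d))$ solves
\[
\dot X_t=\Pi\big(\dot{\tilde X}_t,\F(X_t,\law(X_t))\big)
\]
with initial value $X_0$. The solution is a process of $\F$, and
\[
|\dot X_t-\dot{\tilde X}_t|\le2\dist\big(\dot{\tilde X}_t,\F(\tilde X_t,\law(\tilde X_t))\big)+2L\big(|X_t-\tilde X_t|+\|X_t-\tilde X_t\|\big).
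\]
Integrate in time, take $L^2$ norms and apply Gr\"onwall's lemma.

(2) Represent the trajectories by processes $X^n$. By \eqref{eq:growth}, $|X^n_t|+|\dot X^n_t|\le C(1+|X^n_0|)$, so their laws on $\mathrm C([0,T];\R^d)$ are tight. By Skorokhod's theorem we may assume, along a subsequence, that $X^n\to X$ uniformly, almost surely. The limit has Lipschitz paths and obeys the same bound. Boundedness in $L^2$ gives $\sup_t|X_t|\in L^2$ and $\E\sup_t|X^n_t-X_t|\to0$.

The function $H(x,\nu,\xi):=\min_{v\in\F(x,\nu)}\langle\xi,v\rangle$ is $L|\xi|$-Lipschitz in $x$ and narrowly lower semicontinuous in $\nu$. By Fatou's lemma, almost surely,
\[
\langle\xi,X_t-X_s\rangle\ge\int_s^tH(X_u,\law(X_u),\xi)\d u\qquad\text{for all $s<t$ and all $\xi$.}
\]
Differentiate for $\xi$ in a countable dense set. By convexity, $\dot X_t\in\F(X_t,\law(X_t))$ for a.e.\ $t$.
\end{proof}

\section{Proof of the existence criterion}\label{app:B}

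\begin{proof}[Proof of Proposition \ref{prop:crit}]
\emph{Step 1: levels.} Since $\beta(0^+)=0$, there are positive numbers $(\rho_k)_{k\in\mathbb Z}$ with
\[
\rho_k\ge\max\{2\rho_{k-1},\beta(\rho_{k-1})\}.
\]
Let $\chi$ be affine on each $[\rho_{k-1},\rho_k]$, with $\chi(\rho_k)=k$ and $\chi(0)=-\infty$. Set $G:=\chi\circ g$. Then $G$ is coercive and narrowly lower semicontinuous, and $\max\{G,c\}$ is Lipschitz for every $c\in\R$. Let $T_k,\F^0_k,\F^1_k$ be given by the hypothesis for $\rho=\rho_{k-1}$ and $\eta=\rho_{k-6}$.

\emph{Step 2: value functions.} For $k\in\mathbb Z$ and $i\in\{0,1\}$ define
\[
U_{k,i}(\nu):=3i+\inf\Big\{\frac\tau{T_k}+\max\Big\{k,\ \ 2\max_{t\le\tau}G(\mu_t)-k,\ \ G(\mu_\tau)+6\Big\}\Big\}.
\]
The infimum runs over $\tau\in[0,T_k]$ and the trajectories $\mu$ of $\F^i_k$ from $\nu$. The cost does not change if $G$ is replaced by $\max\{G,k-6\}$. Hence $U_{k,i}$ is Lipschitz, by Lemma \ref{lem:tools}(1). For $\nu\ne\delta_0$, the first two entries of the maximum give
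\begin{equation}\label{eq:Ulow}
U_{k,i}(\nu)\ge3i+G(\nu)+|k-G(\nu)|.
\end{equation}

The function $U_{k,i}$ is narrowly lower semicontinuous. Indeed, let $\nu_n\weakto\nu$ with $U_{k,i}(\nu_n)$ convergent. Then $(\nu_n)$ is bounded by \eqref{eq:Ulow}. Take pairs $(\tau_n,\mu^n)$ that are optimal up to $1/n$. By Lemma \ref{lem:tools}(2), a subsequence converges to an admissible pair $(\tau,\mu)$ for $\nu$. We have $\mu^n_{\tau_n}\weakto\mu_\tau$, and $\mu^n_{\min\{t,\tau_n\}}\weakto\mu_t$ for $t\le\tau$. So the cost of $(\tau,\mu)$ is at most the limit of the costs. The choice $\nu_n=\nu$ shows that the infimum is attained.

\emph{Step 3: patching.} Let $U:=\inf_{k,i}U_{k,i}$. Taking $\tau=0$ gives $U(\delta_0)=-\infty$. Let $\nu\ne\delta_0$, and choose $k$ with $k-2<G(\nu)\le k-1$. A steering trajectory keeps $G\le k$ and ends with $G\le k-6$. Therefore $U_{k,1}(\nu)\le k+4$, and $U_{k,0}(\nu)\le k+1$ if $\nu\notin\OO$. Thus
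\begin{equation}\label{eq:Uup}
G(\nu)\le U(\nu)<G(\nu)+6,\qquad\text{and}\qquad U(\nu)<G(\nu)+3\ \text{ if }\nu\notin\OO.
\end{equation}
Compare \eqref{eq:Ulow} and \eqref{eq:Uup}. The value $U(\nu)$ is attained by some $(k,i,\tau,\mu)$, and any such choice satisfies:
\begin{itemize}
\item[(a)] $|k-G(\nu)|<6$, and hence $|k-U(\nu)|<12$;
\item[(b)] $\tau>0$, because $\tau=0$ costs at least $G(\nu)+6$;
\item[(c)] $\nu\in\OO$ if $i=1$.
\end{itemize}
By (a), $U$ is locally a minimum of finitely many $U_{k,i}$, so it is continuous off $\delta_0$. It is also narrowly lower semicontinuous. Indeed, if $\nu_n\weakto\nu\ne\delta_0$ and $U(\nu_n)$ is bounded above, then $G(\nu_n)$ is bounded on both sides for large $n$. Only finitely many pairs $(k,i)$ are then involved.

Let $\Lambda(w)$ be the largest of the numbers $T_k$ and $\operatorname{Lip}(U_{k,i})$ with $|k-w|<12$. This function is locally bounded on $\R$. For $\nu\ne\delta_0$ and every $\nu'$,
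\begin{equation}\label{eq:ULip}
U(\nu')-U(\nu)\le\Lambda(U(\nu))\,W_2(\nu,\nu').
\end{equation}
Let $(k,i,\tau,\mu)$ be optimal for $\nu$. For $t\le\tau$, the pair $(\tau-t,\mu_{t+\cdot})$ is admissible for $U_{k,i}(\mu_t)$. Hence
\begin{equation}\label{eq:Udec}
U(\mu_t)\le U(\nu)-t/\Lambda(U(\nu)),\qquad0\le t\le\tau.
\end{equation}
By (b), (c) and the openness of $\OO$, this inequality holds on a nontrivial initial interval on which $\mu$ is a trajectory of $\F$.

\emph{Step 4: change of scale.} Subdivide each interval $[n,n+1]$, $n\in\mathbb Z$, into finitely many pieces. This gives an increasing sequence $(w_j)_{j\in\mathbb Z}$. Take the subdivisions so fine that
\[
\Delta_j:=w_j-w_{j-1}\le\frac1{2\alpha\Lambda_j},\qquad\text{where }\Lambda_j:=\sup_{[w_{j-1},w_j]}\Lambda.
\]
Choose $c_j>0$ with $c_j\ge2c_{j-1}$ for all $j$, and $c_j\le\Delta_j/\Lambda_j$ for $j\le0$. Let $\Phi$ be affine on each $[w_{j-1},w_j]$, with $\Phi(w_j)=c_j$ and $\Phi(-\infty)=0$. Its slope $s_j$ on $[w_{j-1},w_j]$ lies between $c_j/(2\Delta_j)$ and $c_j/\Delta_j$. Therefore
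\begin{equation}\label{eq:slopes}
s_j\ge\alpha\Lambda_jc_j\ \text{ for all }j,\qquad s_j\Lambda_j\le1\ \text{ for }j\le0.
\end{equation}

Set $\V:=\Phi\circ U$. By Step 3, $\V$ is continuous, coercive, narrowly lower semicontinuous, and vanishes exactly at $\delta_0$. By \eqref{eq:Uup}, \eqref{eq:ULip} and \eqref{eq:slopes}, the quantity
\[
\limsup_{\nu'\to\nu}\frac{|\V(\nu')-\V(\nu)|}{W_2(\nu',\nu)}
\]
is bounded on $\{\mm_2\le M\}\setminus\{\delta_0\}$ for each $M$. The ball $\{\mm_2\le M\}$ is geodesically convex, and a nonconstant geodesic meets $\delta_0$ at most once. So $\V$ is Lipschitz on this ball.

Finally, let $U(\nu)\in(w_{j-1},w_j]$. By \eqref{eq:Udec} and \eqref{eq:slopes}, some trajectory of $\F$ from $\nu$ satisfies, for small $t$,
\[
\V(\mu_t)\le\V(\nu)-\frac{s_j}{\Lambda_j}\,t\le(1-\alpha t)\V(\nu)\le e^{-\alpha t}\V(\nu).
\]
From $\delta_0$, the constant trajectory has this property. By Zorn's lemma, from every $\mu_0$ there is a trajectory satisfying the inequality in \eqref{eq:decay} on a maximal interval. This interval is unbounded. Otherwise \eqref{eq:growth} would extend the trajectory to its endpoint, and the local statement would continue it further. Thus \eqref{eq:decay} holds and $\V$ is the required Lyapunov function.
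\end{proof}

\end{document}
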